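# A Lindeberg–Feller Theorem for the Sequential Particle Algorithm under a Uniform Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Summary.** The sequential (or alive) particle algorithm simulates each generation until its total weight reaches a level $H$. LeGland and Oudjane proved a central limit theorem for it, when the Feynman–Kac model is fixed and $H\uparrow\infty$. Here the model, the test function and the time horizon $n$ may all vary with $H$. It is assumed that $n=o(H)$ and that the law of large numbers holds uniformly over the generations, and an explicit second moment condition is shown to guarantee this. No mixing condition and no lower bound on the selection probabilities are required. In this regime, the standardized error is asymptotically distributed as an explicit compound Poisson variable. It is asymptotically standard normal if and only if a Lindeberg condition holds along ancestral lines. The usual Lindeberg condition on individual particles is not sufficient.

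## 1 Introduction

Let $\{X_k,\ k=0,\dots,n\}$ be a Markov chain on a measurable space $E$, with initial distribution $\eta_0$ and transition kernels $Q_k$. Let $g_0,\dots,g_n$ be bounded nonnegative selection functions, which are allowed to vanish. The objects to be approximated are the Feynman–Kac flows

$$\langle\gamma_k,\phi\rangle=\mathbb E\Big[\phi(X_k)\prod_{j=0}^k g_j(X_j)\Big]\qquad\text{and}\qquad \mu_k=\frac{\gamma_k}{\langle\gamma_k,1\rangle},$$

where $\langle\gamma_n,1\rangle>0$. The sequential particle algorithm of [15, 16] adapts the size of each generation so that the total weight reaches a prescribed level $H$. Its asymptotic normality is proved in [16, Theorem 4], for one fixed model. In many applications, however, the model becomes harder as the computational effort grows:

- in importance splitting, a rarer event calls for more levels, or for smaller transition probabilities between levels;
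- when simulated observations are validated against actual ones, the tolerance is reduced and the acceptance probabilities go to zero;
- in likelihood estimation, the level is increased with the length of the observation record.

A theorem for a fixed model does not say whether the Gaussian approximation remains valid in these situations.

Later work on the algorithm includes unbiased variants [1, 8, 19]. For binary selection functions, time-uniform $\mathbb L^p$ bounds and a fixed-horizon central limit theorem are obtained in [8], under uniform mixing and with success probabilities bounded from below. Variance bounds, including for a version with a bounded number of trials, are given in [19]. A version that is allowed to halt is studied in the appendix of [17].

For the nonsequential algorithm, general central limit theorems for a fixed model can be found in [6, 10], and nonasymptotic bounds under stability conditions in [5, 7]. The closest result with a growing horizon is the lognormal limit of Bérard, Del Moral and Doucet [2]. There $n$ is proportional to the number of particles, the selection functions are bounded above and below, and the model forgets its past exponentially fast. These limit theorems give sufficient conditions only.

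The main contribution of this work is a necessary and sufficient condition for arbitrary sequences of models, valid when $n=o(H)$ and the algorithm is consistent uniformly over the generations. Section 2 recalls the algorithm and the result of [16]. Section 3 states three theorems:

- Theorem 2 is a nonasymptotic estimate, valid for every model, which gives a criterion for uniform consistency.
- Theorem 3 describes the asymptotic distribution of the error in the consistent regime, whether it is Gaussian or not.
- Theorem 4 characterizes the Gaussian case.

No rate is claimed in Theorems 3 and 4, and the regime $n\asymp H$ of [2] is not covered. Section 4 collects estimates for stopped sums, and the three theorems are proved in Sections 5, 6 and 7. An elementary inequality is proved in Appendix A.

Several ideas used below are classical. Comparison with an accompanying infinitely divisible law is the standard method for independent summands [13]. Branching particle systems with Poisson offspring appear for instance in [4]. Weighting an ancestral line by its contribution is the size-biasing method of [14].

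Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2 Sequential Particle Algorithm for a Fixed Model

Multiplying $g_k$ by a constant changes neither the algorithm nor the relative errors, so it is assumed that $\sup g_k=1$. Let $\eta_k=\mu_{k-1}Q_k$ for $k\ge1$, and let $p_k=\langle\eta_k,g_k\rangle$, so that $\langle\gamma_k,1\rangle=p_0\cdots p_k$. In the notation of [16], $p_k=1/\rho_k$. Introduce the kernels

$$\bar R_k(x,dx')=\frac{1}{p_k}\,Q_k(x,dx')\,g_k(x'),\qquad \bar R_{k+1:m}=\bar R_{k+1}\cdots\bar R_m ,$$

where an empty product is the identity. They satisfy $\mu_k\bar R_{k+1:m}=\mu_m$.

Let $\mathcal H_k$ be the $\sigma$-algebra generated by the generations $0,\dots,k$, with $\mathcal H_{-1}$ trivial. Given $\mathcal H_{k-1}$, the particles $\xi_k^1,\xi_k^2,\dots$ are i.i.d. with distribution $\nu_k=\mu_{k-1}^HQ_k$, where $\nu_0=\eta_0$. With $\langle\gamma_{-1}^H,1\rangle=1$, define

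$$N_k=\inf\Big\{N:\sum_{i=1}^Ng_k(\xi_k^i)\ge H\Big\},\qquad \gamma_k^H=\frac{\langle\gamma_{k-1}^H,1\rangle}{N_k}\sum_{i=1}^{N_k}g_k(\xi_k^i)\,\delta_{\xi_k^i},\qquad \mu_k^H=\frac{\gamma_k^H}{\langle\gamma_k^H,1\rangle}.$$

If $q_k=\langle\nu_k,g_k\rangle$ is positive, then $N_k$ is a.s. finite. If $q_k=0$, the algorithm is said to *halt*, and by convention $\gamma_j^H=0$ and $\mu_j^H=\eta_0$ for $j\ge k$. Write

$$\bar\gamma_k^H=\frac{\gamma_k^H}{\langle\gamma_k,1\rangle},\qquad Z_k=\langle\bar\gamma_k^H,1\rangle,\qquad Z_{-1}=1 .$$

For a bounded measurable real function $\phi$, let

$$f_k=\bar R_{k+1:n}\phi,\qquad a_k=g_kf_k-p_k\langle\mu_n,\phi\rangle,\qquad V=V_n(\phi)=\sum_{k=0}^n\frac{\langle\eta_k,a_k^2\rangle}{p_k}.\tag{1}$$

Since $\langle\eta_k,a_k\rangle=0$, this is the asymptotic variance of [16, Remark 7].

**Theorem 1 (LeGland and Oudjane [16]).** *Let the model and $\phi$ be fixed, and assume that the algorithm a.s. does not halt. Then, as $H\uparrow\infty$,*

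$$\sqrt H\,\langle\bar\gamma_n^H-\mu_n,\phi\rangle\Longrightarrow\mathcal N(0,V_n(\phi)).$$

The choice $\phi=1$ gives the relative error of the normalizing constant. The normalized flow is handled through the identity

$$\langle\mu_n^H-\mu_n,\phi\rangle=\frac1{Z_n}\,\big\langle\bar\gamma_n^H-\mu_n,\ \phi-\langle\mu_n,\phi\rangle\big\rangle ,\tag{2}$$

which holds when the algorithm does not halt.

## 3 Sequential Particle Algorithm for a Varying Model

The first result holds for every model and every level. Let

$$h_k=\max_{k\le m\le n}\bar R_{k+1:m}1,\qquad S=\sum_{k=0}^n\big(1+\langle\mu_k,g_kh_k^2\rangle\big),\qquad \varepsilon=\frac{S\,\log(n+2)}{H}.$$

**Theorem 2.** *For any measurable functions $\phi_0,\dots,\phi_n$ bounded by one, and any $0<\delta\le\frac12$,*

$$\mathbb P\Big[\text{the algorithm halts, or }\max_{0\le k\le n}|\langle\bar\gamma_k^H-\mu_k,\phi_k\rangle|>\delta\Big]\le\frac{C\,\varepsilon}{\delta^2}.$$

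**Remark 1.** The $\mathbb L^1$ estimate of [16, Theorem 3] grows like the product of the factors $1/p_k$. Here the $p_k$ enter only through the functions $h_k$. These compare the prospects of a selected particle with the average prospects, and they can remain bounded when all the $p_k$ go to zero.

From now on, $H\uparrow\infty$ along a sequence. The space $E$, the horizon $n$, the distribution $\eta_0$, the kernels $Q_k$, the functions $g_k$ and the bounded function $\phi$ may all depend on $H$, although the notation does not show it. No bound on $\phi$ that is uniform in $H$ is required. It is assumed that $V>0$.

**Definition.** The algorithm is *uniformly consistent* if $(n+1)/H\to0$ and if

$$\max_{0\le k\le n}|\langle\bar\gamma_k^H-\mu_k,\phi_k\rangle|\longrightarrow0$$

in probability, for every choice of measurable functions $\phi_k$ bounded by one, possibly depending on $H$.

By Theorem 2, **uniform consistency holds as soon as $\varepsilon\to0$.** Uniform consistency implies that $\max_k|Z_k-1|\to0$ in probability. Hence the probability of halting goes to zero, and the same uniform convergence holds for $\mu_k^H$.

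The quantity of interest is the standardized error

$$T=\sqrt{H/V}\;\langle\bar\gamma_n^H-\mu_n,\phi\rangle .$$

To describe it, define

$$\alpha_k=\frac{a_k}{\sqrt{HV}},\qquad \lambda_k=\frac H{p_k}\,\eta_k,\qquad L_k(x,dx')=\frac{g_{k-1}(x)}{p_k}\,Q_k(x,dx') .$$

Then

$$\lambda_{k-1}L_k=\lambda_k,\qquad\langle\lambda_k,\alpha_k\rangle=0,\qquad\sum_{k=0}^n\langle\lambda_k,\alpha_k^2\rangle=1 .\tag{3}$$

Define also, backwards in time,

$$b_n=\alpha_n^2,\qquad b_k=\alpha_k^2+L_{k+1}b_{k+1},$$

so that $\langle\lambda_0,b_0\rangle=1$. One can think of $b_k(x)$ as the fraction of the total variance that is expected to come from a particle at $x$ in generation $k$ and from its descendants.

Consider the branching process in which, independently, the children of an individual at $x$ in generation $k-1$ form a Poisson process with intensity $L_k(x,\cdot)$. Let $\mathbb P_{k,x}$ be its law when started from one individual at $x$ in generation $k$. Let $\mathcal X_j$ be the family of positions in generation $j$. Under $\mathbb P_{k,x}$, set

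$$Y=\alpha_k(x)+\sum_{j=k+1}^n\Big[\sum_{x'\in\mathcal X_j}\alpha_j(x')-\sum_{x'\in\mathcal X_{j-1}}L_j\alpha_j(x')\Big].$$

Equivalently, for $k<n$, $Y$ is $\alpha_k(x)-L_{k+1}\alpha_{k+1}(x)$ plus the sum of the corresponding variables attached to the children. By backward induction, $\mathbb E_{k,x}Y=\alpha_k(x)$ and $\mathbb E_{k,x}Y^2=b_k(x)$. Finally, let

$$\Pi=\int\lambda_0(dx)\,\mathbb P_{0,x}[Y\in\cdot\,],\qquad \Psi(u)=\int(e^{iuy}-1-iuy)\,\Pi(dy).$$

Then $e^{\Psi}$ is the characteristic function of a compound Poisson law with mean zero and variance one, which is called the *accompanying law*.

**Theorem 3.** *If the algorithm is uniformly consistent, then for every real $u$*

$$\mathbb E[e^{iuT}]-e^{\Psi(u)}\longrightarrow0 .$$

*Consequently, the Lévy distance between the law of $T$ and the accompanying law goes to zero. The laws of $T$ are tight, and every limit point is infinitely divisible.*

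The condition for a Gaussian limit is expressed directly in terms of the model, by means of the number

$$\ell=\sum_{k=0}^n\frac{H}{\langle\gamma_k,1\rangle}\;\mathbb E\Big[\alpha_k^2(X_k)\prod_{j<k}g_j(X_j)\;\min\Big(1,\sum_{j\le k}b_j(X_j)\Big)\Big].\tag{4}$$

Without the minimum the sum would equal one, by (3). Hence $0\le\ell\le1$.

**Theorem 4.** *If the algorithm is uniformly consistent, and in particular if $\varepsilon\to0$, then*

$$T\Longrightarrow\mathcal N(0,1)\qquad\text{if and only if}\qquad \ell\longrightarrow0 .$$

**Remark 2.** By (2) and the Slutsky lemma, Theorems 3 and 4 also hold for $\sqrt{H/V}\,\langle\mu_n^H-\mu_n,\phi\rangle$. In that case $V$, $\Psi$ and $\ell$ are computed for the function $\phi-\langle\mu_n,\phi\rangle$.

**Remark 3.** For $n=0$, the condition reads $\langle\lambda_0,\alpha_0^2\min(1,\alpha_0^2)\rangle\to0$, which is the classical Lindeberg condition. In general, replacing the minimum in (4) by its second argument gives the bound of Lyapunov type

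$$\ell\le\sum_{k=0}^n\langle\lambda_k,b_k^2\rangle .$$

For a fixed model, both $\varepsilon$ and $\ell$ are $O(1/H)$. This recovers Theorem 1 for $V>0$, without the assumption that the algorithm does not halt.

**Corollary 1.** *Assume that $h_k\le\kappa$ on $\{g_k>0\}$ for every $k$, with $\kappa$ independent of $H$, and that $(n+1)\log(n+2)=o(H)$. Let $\bar V=\sum_k\sup_{g_k>0}f_k^2$. Then the algorithm is uniformly consistent, and*

$$\ell\le 4\kappa\;\frac{n+1}{H}\;\frac{\bar V}{V}.$$

*In particular, $T\Longrightarrow\mathcal N(0,1)$ if $\bar V/V$ is bounded, whatever the values of the $p_k$.*

*Proof.* Since $S\le(n+1)(1+\kappa^2)$, it holds $\varepsilon\to0$. The measure $\mu_k$ is carried by $\{g_k>0\}$ and $\langle\mu_k,f_k\rangle=\langle\mu_n,\phi\rangle$, hence

$$a_k^2\le2(g_k+p_k)\sup_{g_k>0}f_k^2 .$$

For $j<k$,

$$L_{j+1}\cdots L_k(g_k+p_k)=g_j\,(\bar R_{j+1:k}1+\bar R_{j+1:k-1}1)\le2\kappa ,$$

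and also $g_j+p_j\le2\le2\kappa$. Therefore $b_j\le4\kappa\bar V/(HV)$ for every $j$, and the bound follows from (4). ∎

**Example 1 (Binary selection).** Let the $g_k$ be indicator functions with $p_k\le\frac12$, and let $\phi=1$. Then

$$V=\sum_{k=0}^n\big(\langle\mu_k,f_k^2\rangle-p_k\big)\ge\frac{n+1}2 .$$

If $h_k\le\kappa$ on $\{g_k>0\}$, then $\bar V\le(n+1)\kappa^2$. So, for fixed $\kappa$, the estimate of the rare event probability is asymptotically normal whenever $(n+1)\log(n+2)=o(H)$, however small the $p_k$ are.

This range of horizons is optimal up to the logarithm. Indeed $T\ge-\sqrt{H/V}$, so that $T\Longrightarrow\mathcal N(0,1)$ forces $V=o(H)$, hence $n=o(H)$.

**Example 2 (Neutral selection).** Let $H$ be an integer, $E=\{0,1\}$, $Q_k$ the identity and $g_k\equiv1$. Let $\eta_0(\{1\})=x\in(0,\frac12]$ and $\phi=1_{\{1\}}-x$. Then

$$S=2(n+1),\qquad V=(n+1)\,x(1-x),\qquad b_j=\frac{(n+1-j)\,\phi^2}{HV}.$$

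In (4), the index $k$ is uniformly weighted and the constant path at $1$ has weight $1-x$. This gives

$$\ell\asymp\min\Big(1,\frac{n+1}{Hx}\Big).$$

Take $n=\lfloor\sqrt H\rfloor$ and $x=n/H$, a scaling familiar from population genetics [12]. Then $\varepsilon\to0$ and $\max_k\sup|\alpha_k|=O(1/n)$. Thus the particle-by-particle Lindeberg condition

$$\sum_{k=0}^n\langle\lambda_k,\alpha_k^2\,1_{\{|\alpha_k|>\delta\}}\rangle\longrightarrow0\qquad\text{for every }\delta>0$$

holds trivially. Nevertheless $\ell$ stays away from zero, and $T$ does not converge to $\mathcal N(0,1)$.

## 4 Estimates in Sequential Analysis

Let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution $\nu$. Let $0\le g\le1$, with $q=\langle\nu,g\rangle>0$. Set

$$D_m=\sum_{i\le m}g(\xi_i),\qquad N=\inf\{m:D_m\ge H\},\qquad M(F)=\sum_{i\le N}\big(F(\xi_i)-\langle\nu,F\rangle\big).$$

Clearly $N\ge H$ and $H\le D_N<H+1$.

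**Lemma 1.** *Let $H\ge4$, and let $F$ be bounded and measurable.*

1. *$q\,\mathbb E N\le H+1$ and $\mathbb E|Nq/H-1|^2\le C/H$.*
2. *For complex $F$, it holds $\mathbb EM(F)=0$, $\ \mathbb E|M(F)|^2\le\mathbb EN\,\langle\nu,|F|^2\rangle$ and $\mathbb E|M(F)|\le2\,\mathbb EN\,\langle\nu,|F|\rangle$.*
3. *For $F\ge0$, it holds $\mathbb E\big[\frac1N\sum_{i\le N}F(\xi_i)\big]\le(1+4/H)\,\langle\nu,F\rangle$.*

*Proof.* The first two parts are as in [16, Section 4]. The Wald identity gives $q\,\mathbb E[N\wedge m]=\mathbb ED_{N\wedge m}\le H+1$ for every $m$, so $q\,\mathbb EN\le H+1$. Part 2 then follows from the two Wald identities. Moreover $|Nq-H|\le1+|M(g)|$ and $\mathbb E|M(g)|^2\le q\,\mathbb EN\le H+1$, which completes part 1.

Part 3 starts from an observation of Pathak [18]. The event $\{N=m\}=\{D_{m-1}<H\le D_m\}$ is symmetric in $\xi_1,\dots,\xi_{m-1}$, and $N\ge2$. Therefore

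$$\mathbb E\Big[\frac1{N-1}\sum_{i<N}F(\xi_i)\Big]=\sum_m\mathbb E\big[F(\xi_1)1_{\{N=m\}}\big]=\langle\nu,F\rangle .\tag{5}$$

It remains to bound the contribution of the last particle. Let $N'$ be the stopping time for the level $H-1$. Then

$$\mathbb E\Big[\frac{F(\xi_N)}N\Big]\le\langle\nu,F\rangle\sum_m\frac1m\,\mathbb P[H-1\le D_{m-1}<H]\le\langle\nu,F\rangle\;\mathbb E\Big[\frac{N-N'}{N'}\Big].$$

After time $N'$, a weight of at most one is missing. By the Wald identity, the conditional mean of $N-N'$ given the first $N'$ draws is therefore at most $2/q$. Next, (5) with $F=g$ at the level $H-1$, together with $D_{N'-1}\ge H-2$, gives $\mathbb E[1/N']\le q/(H-2)$. The last particle thus contributes at most $2\langle\nu,F\rangle/(H-2)\le4\langle\nu,F\rangle/H$. ∎

The lemma is now applied to generation $k$, conditionally on $\mathcal H_{k-1}$. Assume that $H\ge\max(4,n+1)$. Let

$$\lambda_k^H=\frac H{p_k}\,\bar\gamma_{k-1}^HQ_k,\qquad \lambda_0^H=\lambda_0,\qquad \widehat Z_k=\frac1H\langle\lambda_k^H,g_k\rangle .$$

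These quantities are $\mathcal H_{k-1}$-measurable, and $\widehat Z_k>0$ if and only if the algorithm does not halt at or before generation $k$. In that case $\widehat Z_k=Z_{k-1}q_k/p_k$, and one defines

$$M_k(F)=\sum_{i\le N_k}\big(F(\xi_k^i)-\langle\nu_k,F\rangle\big),\qquad\beta_k=\frac{N_kq_k}H,\qquad t_k=\frac{\widehat Z_k}{\beta_k}=\frac{HZ_{k-1}}{p_kN_k}.$$

Directly from the definitions,

$$\bar\gamma_k^H=\frac{t_k}H\sum_{i\le N_k}g_k(\xi_k^i)\,\delta_{\xi_k^i},\qquad \lambda_k^H=t_kN_k\,\nu_k=\frac{H\widehat Z_k}{q_k}\,\nu_k,\qquad\lambda_{k+1}^H=t_k\sum_{i\le N_k}L_{k+1}(\xi_k^i,\cdot).\tag{6}$$

Iterating part 3 of Lemma 1 gives, for $F\ge0$,

$$\mathbb E\langle\lambda_k^H,F\rangle\le(1+4/H)^k\langle\lambda_k,F\rangle\le C\,\langle\lambda_k,F\rangle .\tag{7}$$

Let $\Omega_k=\{\frac12\le\widehat Z_k\le2\}\in\mathcal H_{k-1}$. On this event, part 1 and (6) give

$$\mathbb E[N_k\mid\mathcal H_{k-1}]\,\nu_k\le3\lambda_k^H .\tag{8}$$

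Hence $1_{\Omega_k}M_k(F)$ is a martingale increment, and

$$\mathbb E\big[1_{\Omega_k}|M_k(F)|^j\big]\le C\,\langle\lambda_k,|F|^j\rangle\quad(j=1,2),\qquad \mathbb E\big[1_{\{\widehat Z_k>0\}}|\beta_k-1|^2\big]\le\frac CH .\tag{9}$$

Notice also that

$$|t_k-\widehat Z_k|\le4\,|\beta_k-1|\qquad\text{on }\ \Omega_k\cap\{|\beta_k-1|\le\tfrac12\}.\tag{10}$$

Finally, (6) shows that $t_kM_k(g_kF)/H$ equals $\langle\bar\gamma_k^H,F\rangle-\langle\bar\gamma_{k-1}^H,\bar R_kF\rangle$ for $k\ge1$, and $\langle\bar\gamma_0^H-\mu_0,F\rangle$ for $k=0$. Telescoping yields

$$\langle\bar\gamma_m^H-\mu_m,\phi\rangle=\frac1H\sum_{k\le m}t_kM_k(g_k\bar R_{k+1:m}\phi),\qquad \widehat Z_m-1=\frac1H\sum_{k<m}t_kM_k(g_k\bar R_{k+1:m}1).\tag{11}$$

Each identity is valid as long as the generations in its sum have been completed. Since $M_k$ vanishes on constants, it follows that, in the absence of halting,

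$$T=\sum_{k=0}^nt_kM_k(\alpha_k).\tag{12}$$

## 5 Proof of Theorem 2

The result is trivial unless $\varepsilon\le\frac18$, and in that case $H\ge\max(4,n+1)$.

Let $d=2(n+1)$. Let $F_k:E\to\mathbb R^d$ have two coordinates for each $m=0,\dots,n$. They are $g_k\bar R_{k+1:m}\phi_m$ and $g_k\bar R_{k+1:m}1$ if $m\ge k$, and zero if $m<k$. Then $\|F_k\|_\infty\le g_kh_k$ pointwise. With $r=\max(2,\log d)$, it holds $\|\cdot\|_\infty\le\|\cdot\|_r\le e\|\cdot\|_\infty$ on $\mathbb R^d$.

The following inequality underlies the Nemirovski inequality, see [11]. For $r\ge2$ and $x,y\in\mathbb R^d$,

$$\|x+y\|_r^2\le\|x\|_r^2+\nabla(\|\cdot\|_r^2)(x)\cdot y+(r-1)\|y\|_r^2 .$$

Apply it one draw at a time up to $N_k\wedge m$, and let $m\uparrow\infty$ using the Fatou lemma. In view of (8), for any $\mathcal H_{k-1}$-measurable vector $x$ and scalar $s$, it holds on $\Omega_k$

$$\mathbb E\big[\|x+sM_k(F_k)\|_r^2\mid\mathcal H_{k-1}\big]\le\|x\|_r^2+C\,r\,s^2\,\langle\lambda_k^H,g_k^2h_k^2\rangle .\tag{13}$$

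Define

$$\Xi_1=\max_{j\le n}\Big\|\frac1H\sum_{k\le j}1_{\Omega_k}\widehat Z_kM_k(F_k)\Big\|_\infty,\qquad \Xi_2=\frac4H\sum_{k\le n}1_{\Omega_k}|\beta_k-1|\;\|M_k(F_k)\|_\infty .$$

Notice that $\langle\lambda_k,g_k^2h_k^2\rangle=H\langle\mu_k,g_kh_k^2\rangle$. Then (13), (7) and the Doob inequality give

$$\mathbb E\,\Xi_1^2\le\frac{C\,r\,S}H\le C\varepsilon .$$

The Cauchy–Schwarz inequality, (9) and (13) with $x=0$ give

$$\mathbb E\,\Xi_2\le\frac{C\sqrt r}H\sum_{k\le n}\langle\mu_k,g_kh_k^2\rangle^{1/2}\le C\varepsilon .$$

Consider the event on which $\Xi_1+\Xi_2\le\delta$, and $|\beta_k-1|\le\frac12$ for every $k$ such that $\widehat Z_k>0$. By the two bounds above and (9), its complement has probability at most $C\varepsilon/\delta^2$.

On this event every $\Omega_m$ occurs, by induction on $m$. Indeed $\widehat Z_0=1$, and if $\Omega_0,\dots,\Omega_{m-1}$ occur, then (10) and the second identity in (11) give

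$$|\widehat Z_m-1|\le\Xi_1+\Xi_2\le\tfrac12 .$$

So the algorithm does not halt. The first identity in (11) then shows in the same way that all the errors are at most $\delta$. ∎

## 6 Proof of Theorem 3

The conditional cumulant of the sum (12) is random, and it need not concentrate. The idea is to correct each $iu\alpha_k$ by a term taken from the branching process, chosen so that the cumulants telescope to the deterministic quantity $\Psi(u)$.

By (9) and $(n+1)/H\to0$, it holds $\max_k|\beta_k-1|\to0$ in probability. By (6), $t_k\le Z_k\le t_k(1+1/H)$. Uniform consistency therefore implies $\max_k|\widehat Z_k-1|\to0$ in probability. Hence there is a deterministic $\delta=\delta_H\to0$, with $0<\delta\le\frac14$, such that the *good set*

$$G=\big\{|\widehat Z_k-1|\le\delta\ \text{ and }\ |\beta_k-1|\le\delta\ \text{ for all }k\le n\big\}$$

has probability tending to one. On $G$,

$$|t_k-1|\le3\delta,\qquad N_k\nu_k\le2\lambda_k^H,\qquad N_k\le CH/p_k .\tag{14}$$

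Statements in probability are not affected by the values taken outside $G$. Write $\chi(z)=\min(|z|^2,|z|)$.

**Lemma 2.** *If $F_0,\dots,F_n$ are bounded complex functions such that $\sum_k\langle\lambda_k,\chi(F_k)\rangle=O(1)$, then*

$$\max_{m\le n}\Big|\sum_{k\le m}M_k(F_k)\Big|=O_{\mathbb P}(1)\qquad\text{and}\qquad\max_{m\le n}\Big|\sum_{k\le m}(t_k-1)M_k(F_k)\Big|=o_{\mathbb P}(1).$$

*Proof.* Write $F_k=F_k'+F_k''$ with $F_k'=F_k1_{\{|F_k|\le1\}}$. By (9), the sum $\sum_k1_{\Omega_k}|M_k(F_k'')|$ has bounded mean. With (14), this proves both claims for the $F''_k$.

Let $\Omega_k'=\{|\widehat Z_k-1|\le\delta\}\in\mathcal H_{k-1}$. By (9), the martingales

$$\sum_{k\le m}1_{\Omega_k'}M_k(F_k')\qquad\text{and}\qquad\sum_{k\le m}1_{\Omega_k'}(\widehat Z_k-1)M_k(F_k')$$

have second moments $O(1)$ and $O(\delta^2)$ respectively, and the Doob inequality controls their maxima. The remaining term involves $t_k-\widehat Z_k$. It is controlled by (10) and by

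$$\mathbb E\sum_k1_{\Omega_k}|\beta_k-1|\,|M_k(F_k')|\le\frac C{\sqrt H}\sum_k\langle\lambda_k,|F_k'|^2\rangle^{1/2}=O\Big(\sqrt{\frac{n+1}H}\Big).\qquad∎$$

**Lemma 3.** *It holds $\sum_kN_k\langle\nu_k,\alpha_k\rangle^2=o_{\mathbb P}(1)$.*

*Proof.* Fix $K\ge1$. Let

$$s_k^2=\langle\eta_k,\alpha_k^2\rangle,\qquad I_k=\{|\alpha_k|>Ks_k\},\qquad\alpha_k'=\alpha_k1_{I_k^c}.$$

Then $\eta_k(I_k)\le K^{-2}$. Since $\langle\eta_k,\alpha_k\rangle=0$, also $|\langle\eta_k,\alpha_k'\rangle|\le s_k/K$.

Apply uniform consistency, at generation $k-1$, to the functions $Q_k1_{I_k}$ and $Q_k\alpha_k'/(Ks_k)$, the latter being taken as zero if $s_k=0$. Recalling that $\nu_0=\eta_0$, this gives a random variable $\Delta=o_{\mathbb P}(1)$ such that, for all $k$,

$$|\langle\nu_k-\eta_k,\alpha_k'\rangle|\le Ks_k\Delta\qquad\text{and}\qquad\nu_k(I_k)\le K^{-2}+\Delta .$$

Using the Cauchy–Schwarz inequality on $I_k$ yields

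$$\langle\nu_k,\alpha_k\rangle^2\le3s_k^2\,(K^2\Delta^2+K^{-2})+3\langle\nu_k,\alpha_k^2\rangle\,(K^{-2}+\Delta).$$

By (3) and (14), it holds on $G$

$$\sum_kN_ks_k^2\le C\qquad\text{and}\qquad\sum_kN_k\langle\nu_k,\alpha_k^2\rangle\le2\sum_k\langle\lambda_k^H,\alpha_k^2\rangle ,$$

and the last sum has mean at most $C$ by (7). It remains to let $H\uparrow\infty$, and then $K\uparrow\infty$. ∎

The next lemma, proved in Appendix A, is what makes a stability assumption unnecessary.

**Lemma 4.** *Let $\Phi(w)=|w|+\frac12\operatorname{Re}w$. For every real $a$ and every complex $w$ with $\operatorname{Re}w\le0$,*

$$\Phi(e^{ia+w}-1-ia)\le\Phi(w)-c\,\chi(w)+Ca^2 .$$

*Proof of Theorem 3.* Fix $u\in\mathbb R$.

▶ **The corrected test functions.** Define backwards in time

$$w_n=0,\qquad z_k=iu\alpha_k+w_k,\qquad y_k=e^{z_k}-1-iu\alpha_k,\qquad w_{k-1}=L_ky_k .$$

By induction, these functions are bounded for each $H$ and have nonpositive real parts. The exponential formula for Poisson processes gives, again by induction, $\mathbb E_{k,x}[e^{iuY}]=e^{z_k(x)}$. Hence $\langle\lambda_0,y_0\rangle=\Psi(u)$. Notice that $|\Psi(u)|\le u^2/2$.

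The function $\Phi$ is nonnegative, convex and positively homogeneous. Therefore $\Phi(w_{k-1})\le L_k\Phi(y_k)$. Integrating against $\lambda_{k-1}$ and using Lemma 4 yields

$$\langle\lambda_{k-1},\Phi(w_{k-1})\rangle\le\langle\lambda_k,\Phi(y_k)\rangle\le\langle\lambda_k,\Phi(w_k)\rangle-c\,\langle\lambda_k,\chi(w_k)\rangle+Cu^2\langle\lambda_k,\alpha_k^2\rangle .$$

For $k=0$ the same holds with zero on the left. Summing over $k$, and using $w_n=0$ and (3), gives $\sum_k\langle\lambda_k,\chi(w_k)\rangle\le Cu^2$.

Let $\theta_k=e^{z_k}-1-z_k=y_k-w_k$. Since $\operatorname{Re}z_k\le0$, it holds $|\theta_k|\le2\chi(z_k)$. Moreover $\chi(z_k)\le4u^2\alpha_k^2+4\chi(w_k)$. Altogether,

$$\sum_{k=0}^n\big\langle\lambda_k,\ \chi(w_k)+\chi(z_k)+|\theta_k|\big\rangle\le Cu^2 .\tag{15}$$

In particular, by (7) and (14),

$$\sum_kN_k\langle\nu_k,|\theta_k|\rangle=O_{\mathbb P}(1).\tag{16}$$

▶ **Telescoping.** Let $A_k=\langle\lambda_k^H,y_k\rangle$ for $k\le n$, and $A_{n+1}=0$. The variable $A_k$ is $\mathcal H_{k-1}$-measurable, with $\operatorname{Re}A_k\le0$ and $A_0=\Psi(u)$. By (6),

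$$A_k=t_kN_k\langle\nu_k,y_k\rangle\qquad\text{and}\qquad A_{k+1}=t_k\sum_{i\le N_k}w_k(\xi_k^i),$$

hence

$$A_{k+1}-A_k=t_k\big[M_k(w_k)-N_k\langle\nu_k,\theta_k\rangle\big].\tag{17}$$

It follows from Lemma 2, (15) and (16) that $\max_k|A_k|=O_{\mathbb P}(1)$.

Let

$$c_k=\langle\nu_k,e^{z_k}\rangle-1=iu\langle\nu_k,\alpha_k\rangle+\langle\nu_k,y_k\rangle .$$

Since $\langle\nu_k,y_k\rangle=A_k/(t_kN_k)$ and $N_k\ge H$, Lemma 3 gives

$$\sum_kN_k|c_k|^2\le2u^2\sum_kN_k\langle\nu_k,\alpha_k\rangle^2+C\,\frac{n+1}H\,\max_k|A_k|^2=o_{\mathbb P}(1).\tag{18}$$

When $|c_k|\le\frac12$, write $\log(1+c_k)=c_k+e_k$, where $|e_k|\le|c_k|^2$. Then

$$\prod_{i\le N_k}\frac{e^{z_k(\xi_k^i)}}{1+c_k}=\exp\big\{M_k(z_k)-N_k\langle\nu_k,\theta_k\rangle-N_ke_k\big\}.$$

Combining this with (17) yields, as long as $|c_k|\le\frac12$ for all $k\le m$,

$$e^{\Psi(u)}\prod_{k\le m}\ \prod_{i\le N_k}\frac{e^{z_k(\xi_k^i)}}{1+c_k}=\exp\Big\{iu\sum_{k\le m}t_kM_k(\alpha_k)+A_{m+1}+r_m\Big\},\tag{19}$$

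where

$$r_m=\sum_{k\le m}(1-t_k)\big[M_k(z_k)-N_k\langle\nu_k,\theta_k\rangle\big]-\sum_{k\le m}N_ke_k,\qquad r_{-1}=0 .$$

By Lemma 2, (14), (15), (16) and (18),

$$\max_{m\le n}|r_m|=o_{\mathbb P}(1).\tag{20}$$

▶ **A bounded martingale.** For $k\le n$, let $B_k\in\mathcal H_{k-1}$ be the event on which

- $|\widehat Z_j-1|\le\delta$, $\ |A_j|\le1/\delta$ and $H|c_j|^2\le q_j/4$, for all $j\le k$;
- $|\beta_j-1|\le\delta$ and $|r_j|\le1$, for all $j<k$.

These events decrease with $k$, and $|c_k|\le\frac12$ on $B_k$. On $B_k$, set

$$\widetilde N_k=\min\big(N_k,\lfloor(1+\delta)H/q_k\rfloor\big),\qquad J_k=\prod_{i\le\widetilde N_k}\frac{e^{z_k(\xi_k^i)}}{1+c_k}.$$

Outside $B_k$, set $J_k=1$. Given $\mathcal H_{k-1}$, the stopping time $\widetilde N_k$ is bounded and each factor has mean one. Hence $\mathbb E[J_k\mid\mathcal H_{k-1}]=1$.

Let $W_k=e^{\Psi(u)}J_0\cdots J_k$, with $W_{-1}=e^{\Psi(u)}$. It is claimed that $|W_k|\le e^4$ for all $k$. This holds for $k=-1$, and outside $B_k$ it follows from $W_k=W_{k-1}$ by induction.

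On $B_k$, it holds $\widetilde N_j=N_j$ for $j<k$, so (19) gives

$$|W_{k-1}|\le\exp\{1-|\operatorname{Re}A_k|\}.$$

Moreover $|e^{z_k}|\le1$, and by (6)

$$-\operatorname{Re}c_k=-\operatorname{Re}\langle\nu_k,y_k\rangle=\frac{q_k}{H\widehat Z_k}\,|\operatorname{Re}A_k| .$$

Therefore

$$|J_k|\le\exp\big\{\widetilde N_k(-\operatorname{Re}c_k+|c_k|^2)\big\}\le\exp\Big\{\frac{1+\delta}{1-\delta}\,|\operatorname{Re}A_k|+\frac{1+\delta}4\Big\}.$$

Since $|A_k|\le1/\delta$ and $\delta\le\frac14$, the product of these two bounds is at most $\exp\{1+\frac83+\frac5{16}\}\le e^4$. This proves the claim. So $W_k$ is a bounded martingale, and $\mathbb EW_n=e^{\Psi(u)}$.

By (18), (20) and the tightness of $\max_k|A_k|$, the event $G\cap B_n$ has probability tending to one. On this event, (12) and (19) give $W_n=\exp\{iuT+r_n\}$. Hence $W_n-e^{iuT}\to0$ in probability, and by bounded convergence

$$\mathbb E[e^{iuT}]-e^{\Psi(u)}\longrightarrow0 .$$

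Finally, the accompanying laws are tight, since they have mean zero and variance one. Along any subsequence on which they converge, $T$ converges to the same limit, by the Lévy continuity theorem. This limit is infinitely divisible, as a weak limit of compound Poisson laws. The remaining assertions follow. ∎

## 7 Proof of Theorem 4

Let $\ell_1=\int\min(y^4,y^2)\,\Pi(dy)$. It is first shown that $T\Longrightarrow\mathcal N(0,1)$ if and only if $\ell_1\to0$, and then that $\ell_1\asymp\ell$.

▶ **Reduction to the accompanying law.** Since $y^2\,\Pi(dy)$ is a probability measure, the Taylor formula and the Cauchy–Schwarz inequality give

$$|\Psi(u)+\tfrac12u^2|\le(u^2+|u|^3)\int y^2\min(1,|y|)\,\Pi(dy)\le(u^2+|u|^3)\sqrt{\ell_1}.$$

So $\ell_1\to0$ implies $T\Longrightarrow\mathcal N(0,1)$, by Theorem 3.

Conversely, if $T\Longrightarrow\mathcal N(0,1)$, then Theorem 3 gives $|e^{\Psi(1)}|\to e^{-1/2}$. Since

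$$\operatorname{Re}\Psi(1)+\tfrac12=\int(\cos y-1+\tfrac12y^2)\,\Pi(dy)\ge c\,\ell_1 ,$$

it follows that $\ell_1\to0$.

▶ **From the family sum to its quadratic variation.** Under $\mathbb P_{k,x}$, let

$$U=\sum_{j\ge k}\ \sum_{x'\in\mathcal X_j}\alpha_j^2(x'),$$

so that $\mathbb E_{k,x}U=b_k(x)$. Under $\mathbb P_{0,x}$, give the individuals of each generation $j\ge1$ independent uniform birth times in $(j-1,j]$. Then $Y$ is the terminal value of a martingale on $[0,n]$, which starts from $\alpha_0(x)$ and is made of compensated Poisson sums. Its quadratic variation is $U$, the initial value being counted as a jump. Let $Y^*$ be the supremum of its modulus.

The Burkholder–Davis–Gundy inequality is used in the following form, see [3] and [9, Chapter VII]. Let $F$ be convex and increasing on $[0,\infty)$, with $F(0)=0$ and $F(2y)\le KF(y)$. Then, for any càdlàg martingale, the means of $F$ evaluated at the maximal function and at the square root of the quadratic variation are comparable, with constants depending only on $K$.

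Let $\psi(y)=y^2$ for $|y|\le1$, and $\psi(y)=2|y|-1$ otherwise. This function is convex and $\psi(y)^2\asymp\min(y^4,y^2)$. The function $F=\psi^2$ satisfies the conditions above with $K=16$. Applying the Doob $\mathbb L^2$ inequality to the submartingale obtained by composing the martingale with $\psi$ yields

$$\mathbb E_{0,x}[\psi(Y)^2]\asymp\mathbb E_{0,x}[\psi(Y^*)^2]\asymp\mathbb E_{0,x}[\psi(\sqrt U)^2]\asymp\mathbb E_{0,x}[U(1-e^{-U})].$$

Hence $\ell_1\asymp\ell_2$, where

$$\ell_2=\int\lambda_0(dx)\,\mathbb E_{0,x}[U(1-e^{-U})].$$

▶ **From the quadratic variation to the ancestral line.** Let

$$v_k(x)=-\log\mathbb E_{k,x}[e^{-U}]\qquad\text{and}\qquad d_k(x)=\mathbb E_{k,x}[Ue^{-U}].$$

The inequality $Ue^{-U}\le1-e^{-U}$ and the Jensen inequality give

$$d_k\le v_k\le b_k .\tag{21}$$

By the exponential formula, the functions $v_k^s(x)=-\log\mathbb E_{k,x}[e^{-sU}]$ satisfy $v_k^s=s\alpha_k^2+L_{k+1}(1-e^{-v_{k+1}^s})$. Differentiating at $s=1$ yields

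$$d_k=e^{-v_k}\,(\alpha_k^2+L_{k+1}d_{k+1}),\qquad d_n=e^{-v_n}\alpha_n^2 .\tag{22}$$

Consider a Markov chain $x_0,\dots,x_\tau$ with a random lifetime $\tau\le n$, started from the probability distribution $b_0\,\lambda_0$. At position $x$ and time $k$, it stops with probability $\alpha_k^2(x)/b_k(x)$, and otherwise moves according to $L_{k+1}(x,dx')\,b_{k+1}(x')/b_k(x)$. Its law $\Lambda$ is

$$\Lambda[\tau=k,\ dx_0,\dots,dx_k]=\lambda_0(dx_0)\,L_1(x_0,dx_1)\cdots L_k(x_{k-1},dx_k)\,\alpha_k^2(x_k).$$

Thus (4) reads

$$\ell=\mathbb E_\Lambda\min\Big(1,\sum_{j\le\tau}b_j(x_j)\Big).$$

Let $\mathcal F_j$ be generated by the history of the chain up to its arrival at time $j$. Iterating (22) gives, on $\{\tau\ge j\}$,

$$\frac{d_j(x_j)}{b_j(x_j)}=\mathbb E_\Lambda\Big[\exp\Big\{-\sum_{k=j}^\tau v_k(x_k)\Big\}\ \Big|\ \mathcal F_j\Big].\tag{23}$$

Set $\Gamma=1-\exp\{-\sum_{k\le\tau}v_k(x_k)\}$. Taking $j=0$ in (23) shows that

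$$\mathbb E_\Lambda\Gamma=\langle\lambda_0,b_0-d_0\rangle=\ell_2 .$$

By (21), it follows that $\ell_2\le\ell$.

For the reverse inequality, (23) shows that $\mathbb E_\Lambda[\Gamma\mid\mathcal F_j]\ge1-d_j(x_j)/b_j(x_j)$ on $\{\tau\ge j\}$. The Doob maximal inequality then gives

$$\Lambda\big[d_j(x_j)<\tfrac12b_j(x_j)\text{ for some }j\le\tau\big]\le2\ell_2 .$$

Outside this event, (21) gives $b_j(x_j)\le2v_j(x_j)$ for all $j\le\tau$, hence

$$\min\Big(1,\sum_{j\le\tau}b_j(x_j)\Big)\le2\min\Big(1,\sum_{j\le\tau}v_j(x_j)\Big)\le4\Gamma .$$

Therefore $\ell\le6\ell_2$. Altogether $\ell\asymp\ell_2\asymp\ell_1$, which completes the proof. ∎

## A Proof of Lemma 4

▶ Consider first $a=0$. Write $w=-x+iy$ with $x\ge0$, and let

$$\omega=1-\int_0^1e^{-sx}\,ds,\qquad\Theta(w)=\Phi(w)-\Phi(e^w-1).$$

Then $e^{-x}-1+x=x\omega$ and $|e^w-1|\le|w|(1-\omega)$. Hence

$$\Theta(w)=|w|-|e^w-1|-\tfrac12x\omega+\tfrac12e^{-x}(1-\cos y)\ \ge\ \tfrac12|w|\,\omega+\tfrac12e^{-x}(1-\cos y).$$

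There are three ranges to consider.

- If $|w|\le1$, then $\omega\ge x/3$ and $1-\cos y\ge y^2/3$, so $\Theta(w)\ge c|w|^2$.
- If $|w|\ge12$, then $\Theta(w)\ge\frac12|w|-3\ge\frac14|w|$.
- On the compact set where $x\ge0$ and $1\le|w|\le12$, the function $\Theta$ is continuous and positive. Indeed $\omega>0$ if $x>0$, and $|e^{iy}-1|<|y|$ if $x=0$.

Therefore $\Theta(w)\ge c_0\,\chi(w)$ whenever $\operatorname{Re}w\le0$, for some absolute constant $c_0>0$.

▶ For general $a$, write

$$e^{ia+w}-1-ia=(e^w-1)+(e^w-1)(e^{ia}-1)+(e^{ia}-1-ia).$$

The function $\Phi$ is subadditive and bounded by $\frac32|\cdot|$. Moreover $|e^w-1|^2\le\min(|w|,2)^2\le2\chi(w)$. Hence

$$\Phi(e^{ia+w}-1-ia)\le\Phi(w)-c_0\,\chi(w)+\tfrac32|a|\sqrt{2\chi(w)}+\tfrac34a^2\le\Phi(w)-\tfrac12c_0\,\chi(w)+Ca^2 .\qquad∎$$
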